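# A summation proof of the convergence of the two-step matrix splitting method for the mixed linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the main convergence theorem of Li and Wu for their two-step matrix splitting (TMS) method for the mixed linear complementarity problem (MLCP), under exactly their hypotheses. In the manner of the classical small-gain argument, we sum the two error inequalities over the iteration index and eliminate one unknown. No eigenvalue, weighted norm or fixed point theorem is used. The same estimate shows that these hypotheses imply the existence and uniqueness of the solution. The other two sufficient conditions of Li and Wu follow from the same summation.

*Keywords:* Mixed linear complementarity problem; two-step matrix splitting method; small-gain argument; convergence

*AMS classification:* 65F10, 90C33

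## 1 Introduction

Given $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{m\times n}$, $D\in\mathbb R^{m\times m}$, $a\in\mathbb R^n$ and $b\in\mathbb R^m$, the mixed linear complementarity problem, MLCP$(A,B,C,D,a,b)$ for short, asks for $x\in\mathbb R^n$ and $y\in\mathbb R^m$ satisfying

$$
\begin{cases}
Ax+By+a=0,\\
w=b+Cx+Dy\ge 0,\quad y\ge 0,\\
w^Ty=0.
\end{cases}\tag{1.1}
$$

It contains the linear complementarity problem (LCP) and the optimality conditions of quadratic programs, and it occurs in the stability theory of variational inequalities, see [2, 3].

Modulus-based matrix splitting methods for the LCP were developed in [4, 5]. Starting from [5], Li and Wu [1] introduced the two-step matrix splitting (TMS) method for (1.1). Their main result [1, Theorem 3.1] states that the method converges if four constants determined by the splittings satisfy

$$t_1s_1<1\quad\text{and}\quad t_2s_2<(1-t_1)(1-s_1).$$

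The proof in [1] assumes that a solution exists and derives two coupled error inequalities. It then inverts a triangular $M$-matrix to obtain a $2\times2$ matrix recursion, computes the characteristic polynomial, and applies a root criterion from [6] to show that the spectral radius is less than one. The same route is taken for absolute value equations in [7, 8], where further arguments give existence and uniqueness. One could also appeal to the general theory of contractions in a vector-valued norm [9] or a weighted maximum norm [10]. This requires either a spectral radius bound again, or the construction of weights and a contraction factor, followed by a convergence theorem for contractions.

The purpose of this paper is to remove the steps that follow the two error inequalities. Once the inequalities are summed over the iteration index, the distinction between old and new iterates disappears. Two linear inequalities in two numbers remain, and one substitution bounds each number.

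Bounding truncated norms by substitution is the idea of the small-gain theorem of control theory [11, 12]. Nedić, Olshevsky and Shi [13] used it, with geometrically weighted supremum norms, to analyze optimization algorithms. Among papers on splitting methods, the closest argument we know is the uniqueness step in [7, Theorem 1], which performs the same elimination on the difference of two solutions after convergence has been proved spectrally. Our contribution is to observe that, applied to partial sums, this elimination proves the whole theorem of Li and Wu, together with existence and uniqueness. The proof uses none of the cited results.

The rest of the paper is arranged as follows. Section 2 recalls the TMS method and identifies its fixed points. Section 3 proves the main theorem and the other two convergence theorems of [1]. Section 4 examines the hypotheses on two examples, and Section 5 concludes.

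## 2 The two-step matrix splitting method

In this section, we recall the method and relate it to (1.1). Absolute values, minima and inequalities of vectors and matrices are understood entrywise.

**Method 2.1** [1] Choose splittings $D=F_1-G_1$ and $A=F_2-G_2$ and a positive diagonal matrix $\Omega$, with $\Omega+F_1$ and $F_2$ nonsingular. From any $(x^{(0)},y^{(0)})\in\mathbb R^n\times\mathbb R^m$, compute for $k=0,1,2,\ldots$

$$
\begin{cases}
(\Omega+F_1)y^{(k+1)}=G_1y^{(k)}-Cx^{(k)}+|(D-\Omega)y^{(k)}+Cx^{(k)}+b|-b,\\
F_2x^{(k+1)}=G_2x^{(k)}-By^{(k+1)}-a.
\end{cases}\tag{2.1}
$$

We call any sequence satisfying (2.1) an *iteration sequence*. The next lemma is the reformulation behind the method [1, 5], and we include its proof.

**Lemma 2.1** *A pair $(x,y)$ solves (1.1) if and only if the constant sequence $(x,y)$ is an iteration sequence. In particular, the limit of a convergent iteration sequence solves (1.1).*

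**Proof.** Put $w=b+Cx+Dy$. For a constant sequence, (2.1) reads

$$w+\Omega y=|w-\Omega y|,\qquad Ax+By+a=0.$$

The first equation says $\min(w,\Omega y)=0$, which is equivalent to $w\ge0$, $y\ge0$, $w^Ty=0$. The last assertion follows by letting $k\to\infty$ in (2.1). $\square$

## 3 Convergence analysis

In this section, we prove the three convergence theorems of [1]. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $\rho(\cdot)$ for the spectral radius. With $M=(\Omega+F_1)^{-1}$, the constants of [1] are

$$s_1=\|MG_1\|+\|M\|\|D-\Omega\|,\qquad s_2=\|MC\|+\|M\|\|C\|,$$

$$t_1=\|F_2^{-1}G_2\|,\qquad t_2=\|F_2^{-1}B\|.$$

The main theorem is as follows.

**Theorem 3.1** *Let the splittings and $\Omega$ be as in Method 2.1. If*

$$t_1s_1<1\quad\text{and}\quad t_2s_2<(1-t_1)(1-s_1),\tag{3.1}$$

*then (1.1) has exactly one solution, and Method 2.1 converges to it from every initial vector.*

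**Proof.** By (3.1), $\delta=(1-t_1)(1-s_1)-t_2s_2>0$. Hence $1-s_1$ and $1-t_1$ are nonzero and of the same sign. Both are positive, because $t_1s_1<1$.

Let $(e_x^{(k)},e_y^{(k)})$ be the difference of any two iteration sequences. Subtraction in (2.1) gives

$$
\begin{aligned}
e_y^{(k+1)}&=MG_1e_y^{(k)}-MCe_x^{(k)}+Mr^{(k)},\\
e_x^{(k+1)}&=F_2^{-1}G_2e_x^{(k)}-F_2^{-1}Be_y^{(k+1)},
\end{aligned}\tag{3.2}
$$

where $r^{(k)}$ is the difference of the two absolute value terms, so that $|r^{(k)}|\le|(D-\Omega)e_y^{(k)}+Ce_x^{(k)}|$. Taking norms,

$$\|e_y^{(k+1)}\|\le s_1\|e_y^{(k)}\|+s_2\|e_x^{(k)}\|,\qquad \|e_x^{(k+1)}\|\le t_1\|e_x^{(k)}\|+t_2\|e_y^{(k+1)}\|.\tag{3.3}$$

Put $X=\sum_{k=0}^N\|e_x^{(k)}\|$ and $Y=\sum_{k=0}^N\|e_y^{(k)}\|$. Summing (3.3) over $0\le k<N$, we obtain

$$(1-s_1)Y\le\|e_y^{(0)}\|+s_2X,\qquad (1-t_1)X\le\|e_x^{(0)}\|+t_2Y.$$

Substituting each of these inequalities into the other yields

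$$\delta Y\le(1-t_1)\|e_y^{(0)}\|+s_2\|e_x^{(0)}\|,\qquad \delta X\le(1-s_1)\|e_x^{(0)}\|+t_2\|e_y^{(0)}\|.\tag{3.4}$$

These bounds do not depend on $N$. Thus *the difference of any two iteration sequences is absolutely summable*.

Apply this to an iteration sequence and its shift by one step. The increments are absolutely summable, so the sequence converges, and its limit is a solution by Lemma 2.1. Two solutions give two constant iteration sequences, whose difference is summable only if it is zero. $\square$

The summation also recovers the rate of convergence implicit in [1]. The proof there bounds the errors by the powers of a $2\times2$ matrix with characteristic polynomial

$$p(\gamma)=(\gamma-s_1)(\gamma-t_1)-\gamma s_2t_2,$$

see [1, Eq. (3.7)]. It suffices to insert geometric weights, as in [13].

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, the roots of $p$ are real and the larger one, $\lambda$, lies in $[0,1)$. If $(x_*,y_*)$ is the solution, then for every $\gamma>\lambda$,*

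$$\|x^{(k)}-x_*\|+\|y^{(k)}-y_*\|=o(\gamma^k).$$

**Proof.** We have $\max\{s_1,t_1\}<1$ and $p(\max\{s_1,t_1\})\le0<\delta=p(1)$. So the roots are real and $\max\{s_1,t_1\}\le\lambda<1$.

Compare the iterates with the constant sequence $(x_*,y_*)$. The scaled errors $\gamma^{-k}e_x^{(k)}$ and $\gamma^{-k}e_y^{(k)}$ satisfy (3.3) with $(s_1,s_2,t_1,t_2)$ replaced by $(s_1/\gamma,s_2/\gamma,t_1/\gamma,t_2)$. Here $s_1/\gamma<1$ and $t_1/\gamma<1$, and $\delta$ becomes $p(\gamma)/\gamma^2>0$. By the derivation of (3.4), the scaled errors are absolutely summable and therefore tend to zero. $\square$

For the entrywise conditions [1, Theorems 3.2 and 3.3], set

$$S_1=|MG_1|+|M||D-\Omega|,\qquad S_2=|MC|+|M||C|,$$

$$T_1=|F_2^{-1}G_2|,\qquad T_2=|F_2^{-1}B|,\qquad W=\begin{bmatrix}S_1&S_2\\T_2&T_1\end{bmatrix}.$$

In [1], $W$ is compared with a second block matrix by means of a Perron–Frobenius eigenvector. Summation leads to $W$ directly. We need only the Neumann series: if $\rho(W)<1$, then $(I-W)^{-1}=\sum_{j\ge0}W^j$, see [14, Theorem 1.11].

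**Theorem 3.2** *Let the splittings and $\Omega$ be as in Method 2.1. If $\rho(W)<1$, then the conclusion of Theorem 3.1 holds.*

**Proof.** For any two iteration sequences, taking absolute values in (3.2) gives

$$|e_y^{(k+1)}|\le S_1|e_y^{(k)}|+S_2|e_x^{(k)}|,\qquad |e_x^{(k+1)}|\le T_2|e_y^{(k+1)}|+T_1|e_x^{(k)}|.$$

Let $e^{(k)}=\begin{bmatrix}e_y^{(k)}\\e_x^{(k)}\end{bmatrix}$ and $E=\sum_{k=0}^N|e^{(k)}|$. Summing over $0\le k<N$, we obtain

$$E\le|e^{(0)}|+WE.\tag{3.5}$$

Since $(I-W)^{-1}=\sum_{j\ge0}W^j\ge0$, it follows that $E\le(I-W)^{-1}|e^{(0)}|$ for all $N$. The difference is absolutely summable, and the last paragraph of the proof of Theorem 3.1 applies. $\square$

**Theorem 3.3** *Let the splittings and $\Omega$ be as in Method 2.1, and let $S=[S_1,S_2]$ and $T=[T_2,T_1]$. If $\|S\|_\infty<1$ and $\|T\|_\infty<1$, then the conclusion of Theorem 3.1 holds.*

**Proof.** We have $\rho(W)\le\|W\|_\infty=\max\{\|S\|_\infty,\|T\|_\infty\}<1$, so Theorem 3.2 applies. $\square$

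## 4 Numerical examples

In this section, two examples with $n=m=1$, both computed exactly, show that neither inequality in (3.1) can be omitted.

**Example 4.1** Given numbers $s_1,t_1\in[0,1)$ and $s_2,t_2\ge0$, take

$$A=1-t_1,\quad B=-t_2,\quad C=-s_2,\quad D=\Omega=1-s_1,\quad a=b=-1,$$

$$F_1=1+s_1,\quad G_1=2s_1,\quad F_2=1,\quad G_2=t_1.$$

Then $M=1/2$, the four constants of Section 3 are the given numbers, and $t_1s_1<1$. Eliminating $x$ from (1.1) gives

$$(1-t_1)w=\delta y-(1-t_1+s_2),\qquad \delta=(1-t_1)(1-s_1)-t_2s_2.$$

If $\delta>0$, the solution is

$$x_*=\frac{1-s_1+t_2}{\delta},\qquad y_*=\frac{1-t_1+s_2}{\delta}.$$

If $\delta\le0$, then $w<0$ for every $y\ge0$. There is no solution, and by Lemma 2.1 no iteration sequence converges. Hence, in the range $s_1,t_1<1$, no weaker condition on these four constants alone can replace the second inequality in (3.1).

**Example 4.2** Take $A=-1$, $B=C=0$, $D=\Omega=1$ and $a=b=0$, with $F_1=-2$, $G_1=-3$, $F_2=1$ and $G_2=2$. Then $s_1=3$, $t_1=2$ and $s_2=t_2=0$, so the second inequality in (3.1) holds and the first fails. Since $x^{(k)}=2^kx^{(0)}$, the method diverges whenever $x^{(0)}\ne0$.

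## 5 Conclusion

In this paper, we have proved the main convergence theorem of Li and Wu for the TMS method by summing two inequalities and eliminating one unknown. Under their hypotheses, the single estimate (3.4) gives convergence from every initial vector, existence and uniqueness, and a rescaling gives the linear rate. The entrywise form (3.5) of the summation gives their other two theorems. The sufficient conditions themselves are unchanged, and the question raised in [1] of finding conditions that are easier to check is not addressed here.

## References

[1] C.-X. Li, S.-L. Wu, A two-step matrix splitting method for the mixed linear complementarity problem, manuscript.

[2] M.S. Gowda, J.-S. Pang, Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory, Math. Oper. Res., 19 (1994) 831-879.

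[3] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, San Diego, 1992.

[4] Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl., 17 (2010) 917-933.

[5] S.-L. Wu, C.-X. Li, A class of new modulus-based matrix splitting methods for linear complementarity problem, Optim. Lett., 16 (2022) 1427-1443.

[6] D.M. Young, Iterative Solution of Large Linear Systems, Academic Press, New York, 1971.

[7] X. Li, C. Chen, D. Han, A generalization of the relaxation-based matrix splitting iterative method for solving the system of generalized absolute value equations, arXiv:2312.10891.

[8] J. Liu, T. Luo, C. Chen, Further study on two fixed point iterative schemes for absolute value equations, arXiv:2405.16201.

[9] F. Robert, M. Charnay, F. Musy, Itérations chaotiques série-parallèle pour des équations non-linéaires de point fixe, Apl. Mat., 20 (1975) 1-38.

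[10] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice-Hall, Englewood Cliffs, 1989.

[11] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, IEEE Trans. Automat. Control, 11 (1966) 228-238.

[12] C.A. Desoer, M. Vidyasagar, Feedback Systems: Input-Output Properties, Academic Press, New York, 1975.

[13] A. Nedić, A. Olshevsky, W. Shi, Achieving geometric convergence for distributed optimization over time-varying graphs, SIAM J. Optim., 27 (2017) 2597-2633.

[14] Y. Saad, Iterative Methods for Sparse Linear Systems, 2nd ed., SIAM, Philadelphia, 2003.
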